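# How Much Biological Noise Does It Take to Learn a Progression Network?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Progression networks describe how persistent events, such as cancer mutations, enable one another. They allow for biological noise: with probability of order $\epsilon$, an event occurs without its causes. This noise is usually treated as an obstacle. We ask how much of it a learner *needs*. We prove that separating two networks takes $\Theta(\epsilon^{-\delta})$ samples or is impossible, and we determine $\delta$. In a conjunctive network, the exponent of an edge is the number of vertex-disjoint paths that bypass it. In disjunctive and exclusive networks the exponent is $0$, $1$ or infinite, and it is infinite exactly for Markov equivalent graphs with the same roots. For arbitrary Boolean formulas, we give the exponent and one local move that generates all indistinguishable networks. For the three basic network types with boundedly many ancestors per event, we give algorithms that do not know $\epsilon$ and have optimal sample complexity in both $\epsilon$ and the number of events.

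## 1. Introduction

Cross-sectional cancer data show each tumor once, and nobody can intervene in its history. Suppose that mutation $u$ is required for $w$, and $w$ is required for $v$. Does $v$ also need $u$ directly? Tumors that follow the rules cannot answer this, because all of them that carry $w$ also carry $u$. The evidence must come from tumors in which $w$ arose without $u$. Each such exception is a natural experiment.

Korsunsky, Ramazzotti, Caravagna and Mishra [11] call these exceptions biological noise. They prove that their algorithm, Polaris, converges when the graph has no transitive edges and a temporal priority condition holds, which low noise favors. They also report success in simulations with transitive edges and substantial noise. This suggests a question in the opposite direction: *what becomes unlearnable when biological noise is scarce, and at what rate?*

We answer it for each logic in [11]. A conjunctive network is revealed in layers. A constant number of samples gives its Hasse diagram, and order $\epsilon^{-k}$ samples give the edges that have at most $k$ disjoint bypasses. A disjunctive or exclusive network reveals all it ever will with order $\epsilon^{-1}$ samples, but some of its edges can never be oriented. We assume neither faithfulness nor the absence of transitive edges.

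Section 2 describes the models and Section 3 reviews earlier work. Section 4 determines the exponents, and Section 5 gives algorithms that attain them. Sections 6 and 7 contain examples and a discussion. The proofs follow the references, as supplementary material.

## 2. Model descriptions and sample complexity

**2.1. Monotonic progression networks.** Let $G$ be a directed acyclic graph (DAG) on a set $V$ of $n$ events. A *genotype* is a set $x\subseteq V$ of present events, and $X$ is a random genotype drawn from a Bayesian network on $G$. We write $Pa(v)$ and $An(v)$ for the parents and strict ancestors of $v$, and $An[S]$ for $S$ together with its ancestors. A set $A$ is *ancestral* if $An[A]=A$.

Each event $v$ has a *gate* $g_v$, a Boolean function of its parents, and is *enabled* in $x$ if $g_v(x)=1$. There are three types of monotonic progression network (MPN) [8, 11]. The gate asks for all parents in a conjunctive network (CMPN), at least one in a disjunctive network (DMPN), and exactly one in an exclusive network (XMPN). In all three we take roots to be enabled, so that progression can start without noise. A row of the conditional probability table of $v$ is *positive* if it enables $v$, and *negative* otherwise.

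**Definition 1** (Regular networks). *Let $0<\epsilon<\gamma\le 1/2$. A network is $(\gamma,\epsilon)$-regular if the probability of each event lies in $[\gamma,1-\gamma]$ in its positive rows and in $[\gamma\epsilon,\epsilon]$ in its negative rows.*

The bound $\gamma\epsilon$ makes $\epsilon$ the actual scale of the noise. The *plain* network has $1/2$ in every positive row and $\epsilon$ in every negative row, and it is always regular.

**2.2. The cost of a genotype.** An event is *spontaneous* in $x$ if it is present but not enabled. The *cost* $c(x)$ is the number of spontaneous events. Multiplying table entries in a regular network gives

$$\gamma^{|A|}\epsilon^{c(x)}\le \mathcal P(X\cap A=x)\le\epsilon^{c(x)}\qquad\text{for ancestral } A \text{ and } x\subseteq A.\tag{1}$$

By revealing events in topological order, we also see that

$$\mathcal P(j\text{ given events are all spontaneous})\le\epsilon^j.\tag{2}$$

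**2.3. The noise exponent.** Fix $n$, $\gamma$ and two structures. Let $M^*(\epsilon)$ be the least number of independent samples with which some test names the right structure with probability at least $2/3$, under every regular network on either one.

**Definition 2** (Noise exponent). *The pair has exponent $\delta$ if $M^*(\epsilon)=\Theta(\epsilon^{-\delta})$ as $\epsilon\to0$. It has exponent $\infty$ if the structures share a regular distribution for all small $\epsilon$.*

Some statements need enough freedom in the tables. For these we assume $\gamma\le\gamma_0:=16^{-n}/2$.

## 3. State of the art and its limits

**3.1. Noiseless theory stops at the partial order.** Desper et al. [7] reconstruct oncogenetic trees. Beerenwinkel, Eriksson and Sturmfels [3] find the maximum likelihood partial order of a noiseless conjunctive network. Transitive edges do not affect that model, which corresponds to layer $0$ of our hierarchy.

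**3.2. Convergence does not give a rate.** DiProg [8] learns MPNs when $\epsilon$ is known, and Polaris [11] removes that requirement. Later methods fit disjunctive networks with spontaneous activation [13] and networks with richer formulas [1, 15]. General finite-sample bounds for Bayesian networks [5, 17] take the weakest dependence as a given parameter and recover at most a Markov equivalence class. To our knowledge, no earlier work determines how the sample complexity depends jointly on the graph and the noise.

**3.3. Transitive edges have been learned by intervention.** Bello and Honorio [4] first learn an ordering, and then test each transitive edge by intervening on other parents. Recent work learns chain-reaction trees from blocking interventions [14]. Our Section 5.1 follows the plan of [4], but must wait for noise to perform the interventions. It obtains the ordering from frequencies, as in [15].

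Three other ideas have precedents. The cost is a ranking function in the sense of Goldszmidt and Pearl [9]. Subgraphs that preserve reachability under failures are studied in graph algorithms [2]. Local moves describe the equivalence of DAGs [6] and of staged trees [10], and our argument for connecting two orderings is a standard one for antimatroids [12].

## 4. Developing the noise exponent

**4.1. Conjunctive edges are as hard as their bypasses.**

**Definition 3** (Bypass number). *A bypass of an edge $u\to v$ is a directed path from $u$ to $v$ of length at least two. Let $\kappa(u\to v)$ be the largest number of internally vertex-disjoint bypasses. The $k$-th layer $G^{(k)}$ consists of the edges of $G$ with $\kappa\le k$.*

Thus $G^{(0)}$ is the Hasse diagram, and each layer can be computed by maximum flow.

**Theorem 1** (Exponent for CMPNs). *For CMPNs on distinct DAGs $G$ and $H$,*

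$$\delta(G,H)=\min\{k\ge0:\ G^{(k)}\ne H^{(k)}\}.$$

*In particular, $\delta(G,G-e)=\kappa(e)$ for every edge $e$. The lower bound $M^*(\epsilon)\ge\big(3\binom n\delta\epsilon^\delta\big)^{-1}$ holds at every noise level, already for plain networks.*

To test $u\to v$, we need a tumor that has every parent of $v$ except $u$. Such a tumor contains a spontaneous event on each bypass. Menger's theorem shows that $\kappa$ spontaneous events also suffice.

**4.2. DMPNs and XMPNs are learned early or never.** Two DAGs are *Markov equivalent* if the same distributions factorize over them. An edge $u\to v$ is *covered* if $Pa(v)=Pa(u)\cup\{u\}$. The *noiseless model* of $G$ is the set of distributions with positive rows in $[\gamma,1-\gamma]$ and negative rows $0$. Let $G^\circ$ consist of the edges $u\to v$ for which some directed path from a root to $u$ contains no other parent of $v$.

**Theorem 2** (Exponent for DMPNs and XMPNs). *Let $\gamma\le\gamma_0$, and let $G$ and $H$ both carry DMPNs or both carry XMPNs.*

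1. *If they are Markov equivalent and have the same roots, then $\delta=\infty$.*
2. *Otherwise, $\delta=1$ if their noiseless models intersect, and $\delta=0$ if they do not.*
3. *For DMPNs, the noiseless models intersect exactly when $G^\circ=H^\circ$.*

The ambiguity in part 1 needs no special parameters. For small $\epsilon$, the proof shows that *every* regular distribution on $G$ is regular on $H$, after $\gamma$ and $\epsilon$ are changed by constant factors.

**Corollary 1** (Identifiable graphs). *In the setting of Theorem 2, $G$ can be distinguished from every other DAG if and only if each covered edge of $G$ starts at a root.*

**4.3. Extension to arbitrary formulas.** A *logic* $g$ assigns any Boolean gate to each event, such that in some *compatible* ordering each gate reads only earlier events. The logic is now the structure to be learned. A network for $g$ may use any DAG that contains the dependencies of the gates, so rates may also depend on events that a gate ignores.

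**Theorem 3** (Exponent for arbitrary logics). *For $\gamma\le\gamma_0$, two logics $g$ and $h$ have exponent*

$$\delta(g,h)=\min\big\{\min(c_g(x),c_h(x)):\ c_g(x)\ne c_h(x)\big\},$$

*which is $\infty$ when $c_g=c_h$. If each gate reads at most $d$ events, a finite exponent is at most $d$.*

It remains to describe the logics that have equal costs.

**Definition 4** (Exchange). *Let $u$ immediately precede $v$ in a compatible ordering. Swap them, keep all other gates, and for each set $z$ of events before $u$ put*

$$g'_v(z)=g_v(z),\qquad g'_u(z)=g_u(z),\qquad g'_u(z\cup v)=g_u(z)+g_v(z\cup u)-g_v(z).$$

*If the last value is always $0$ or $1$, we call the move from $g$ to $g'$ an exchange.*

A swap is therefore blocked exactly when, in some context, an enabled $u$ switches $v$ on or a spontaneous $u$ switches $v$ off.

**Theorem 4** (Equivalence of logics). *Let $\mathcal C$ be a class of Boolean functions closed under setting variables to $0$. Two logics with gates in $\mathcal C$ have equal costs if and only if they are joined by at most $\binom n2$ exchanges, with all intermediate gates in $\mathcal C$.*

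**Corollary 2** (Mixed networks). *Suppose roots are enabled and every other gate is a conjunction or a disjunction. Count a single-parent gate as both.*

1. *Two such logics have equal costs exactly when they are joined by reversals of covered edges between two non-root disjunctive events.*
2. *Computing $\delta$ for two such logics is NP-hard.*

## 5. Structure learning without knowledge of the noise

Here $n$ may be large. We assume $|An[v]|\le s$ for all $v$, which always holds with $s=n$. The algorithms receive $M$ samples, the bounds $\gamma$ and $s$, and a failure probability $\eta$. They do not receive $\epsilon$.

**5.1. A backward sweep learns CMPNs.** Put

$$\beta=(\gamma/2)^{2s},\qquad L=\ln(6n^22^s/\eta),\qquad m=\lceil 8L/\beta^2\rceil.$$

Sort the events by decreasing sample frequency. For each $v$, start with $T=\emptyset$ and examine the events $u$ that precede $v$, from last to first. Let $D$ be the samples that contain $T$ and lack $u$.

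1. If $|D|<m$, add $u$ to $T$ and report nothing.
2. Otherwise, if at most a fraction $\beta/2$ of $D$ contains $v$, add $u$ to $T$ and report $u\to v$.
3. Otherwise, do nothing.

Step 1 prevents an undetected parent from creating false edges later. By maintaining the list of samples that contain $T$, the sweep runs in time $O(n^2M)$. Let $\hat G$ be the reported graph.

**Theorem 5** (Recovery of layers). *Consider a regular CMPN with $\epsilon\le\beta/4$. For any integer $k\ge0$, if $M\ge 2sm\beta^{-1}\epsilon^{-k}$, then*

$$G^{(k)}\subseteq\hat G\subseteq G$$

*with probability at least $1-\eta$. Moreover, $\hat G=G^{(k)}$ with probability at least $1-\eta-Mn(s\epsilon)^{k+1}$.*

The sweep does not use $k$. It recovers whichever layers the cohort supports.

**5.2. Costs of triples suffice for DMPNs and XMPNs.**

**Theorem 6** (Recovery of the equivalence class). *Let $b=\gamma^{3s(s+1)}$ and $\epsilon\le b^2/200$. From $M=O_{\gamma,s}(\epsilon^{-1}\log(n/\eta))$ samples of a regular DMPN or XMPN, one can find its roots and Markov equivalence class with probability at least $1-\eta$, in time $n^{O(s)}M$.*

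**5.3. Both rates are optimal.**

**Theorem 7** (Lower bounds). *Let $\epsilon<1/2$ and $k\ge1$. Consider algorithms that know $\epsilon$ and succeed with probability at least $1/2$ on every plain network in the stated class.*

1. *Recovering CMPNs with $G=G^{(k)}$ and $s=k+2$ requires $M\ge\epsilon^{-k}\ln\big(\tfrac12\lfloor n/(k+2)\rfloor\big)$.*
2. *Recovering the skeletons of DMPNs, or of XMPNs, with $s=4$ requires $M\ge(2\epsilon)^{-1}\ln\big(\tfrac12\lfloor n/4\rfloor\big)$.*

For fixed $\gamma$, fixed $s$ at least this large, and small $\epsilon$, the minimax sample complexities are therefore $\Theta(\epsilon^{-k}\log n)$ and $\Theta(\epsilon^{-1}\log n)$. Knowing $\epsilon$ saves at most a constant factor.

## 6. Results on small networks

**6.1. An edge that a realistic cohort cannot test.** The *fan* has edges $u\to w_i\to v$ for $i=1,\dots,k$, and an optional edge $u\to v$. The two plain CMPNs agree except on genotypes that lack $u$ and contain every $w_i$. These have total probability $\epsilon^k/2$, so a test needs at least $2/(3\epsilon^k)$ samples. At 5% noise this is 267 tumors for $k=2$ and 5,334 for $k=3$. The prostate cohort in [11] has 246.

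**6.2. An edge that no cohort can orient.** Take the DMPN with edges $r\to u$, $r\to v$ and $u\to v$. Give all positive rows probability $1/2$. Give the negative rows of $u$ and $v$ probabilities $\epsilon$ and $\epsilon/(2-2\epsilon)$. When $r$ is present, $u$ and $v$ are independent fair coins. When it is absent, "only $u$" and "only $v$" each have probability $\epsilon/2$. The distribution is symmetric in $u$ and $v$, so it also arises from $v\to u$.

In both graphs, the single-parent event is rarer than its parent, as the convergence theorem of [11] requires. Hence no algorithm can satisfy that theorem for DMPNs once transitive edges are allowed.

## 7. Discussion and Future Work

Biological noise supplies information that canonical tumors lack. In a conjunctive model, the absence of a heavily bypassed edge from a learned graph says little. The quantity $M\epsilon^{\kappa}$ indicates, up to constants, whether the cohort could have tested it. In disjunctive and exclusive models, the orientation of a covered edge below the roots must rest on an assumption or an experiment.

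The results have limits. The exponents are worst-case over regular tables, and an edge may show earlier if its tail also changes the spontaneous rate of its head. The upper bounds need small $\epsilon$ and have large, unoptimized constants. For XMPNs, our criterion separating exponents $0$ and $1$ is not graphical. It remains to treat networks with unboundedly many ancestors per event, and data that also contain observational errors.

## Supplementary Material

Besides the Hoeffding and Chernoff bounds, we use three published results.

- **Menger's theorem.** If $u\to v$ is not an edge, the largest number of internally disjoint directed paths from $u$ to $v$ equals the least number of other vertices that meet all such paths.
- **Verma and Pearl [16].** Two DAGs are Markov equivalent exactly when they have the same skeleton and the same unshielded colliders.
- **Chickering [6].** Markov equivalent DAGs that orient $r$ edges differently are joined by $r$ reversals of covered edges. Each such reversal gives a Markov equivalent DAG.

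We also use the subadditivity of total variation distance over samples:

$$\text{separating two distributions at distance at most } t \text{ requires } M\ge 1/(3t).\tag{3}$$

### S1. Three lemmas

**Lemma 1** (Costs determine regularity). *Let $\mathcal P$ factorize over a DAG that contains the dependencies of a logic $h$. Suppose $a\zeta^{c_h(x)}\le\mathcal P(x)\le\zeta^{c_h(x)}$ for all $x$, and put $B=2^n/a$. If $B\zeta<1/(2B^2)$, then $\mathcal P$ is $(1/(2B^2),B\zeta)$-regular for $h$.*

*Proof.* Let $A$ be the initial segment of a topological order that ends at $v$. Every genotype $y$ has $c_h(y)\ge c_h(y\cap A)$. So for $x\subseteq A$,

$$a\zeta^{c_h(x)}\le\mathcal P(X\cap A=x)\le2^n\zeta^{c_h(x)}.$$

For $x\subseteq A\setminus v$ we have $c_h(x\cup v)-c_h(x)=1-h_v(x)$. The odds of $v$ therefore lie in $[1/B,B]$ in positive rows and in $[\zeta/B,B\zeta]$ in negative rows. The probabilities lie in $[1/(1+B),B/(1+B)]$ and $[\zeta/(2B),B\zeta]$. □

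With $a=2^{-n}$ and $\zeta=4^{-n}\epsilon$, the lemma gives $(\gamma,\epsilon)$-regularity whenever $\epsilon<\gamma\le\gamma_0$.

**Lemma 2** (Bypasses and costs). *Let $e=(u\to v)$ be an edge of a CMPN on $G$.*

*(a) If $x$ lacks $u$ and contains every parent of $v$ that is a strict descendant of $u$, then at least $\kappa(e)$ events of $An(v)$ are spontaneous in $x$.*

*(b) Some $x_e\subseteq An(v)$ lacks $u$, contains $Pa(v)\setminus u$, and has cost $\kappa(e)$.*

*(c) If a genotype has cost at most $k$ in $G$ or in $G^{(k)}$, then it enables the same events in both.*

*Proof.* (a) With $v$ removed, each bypass starts at an absent event and ends at a present one. Its first present event is spontaneous. Disjoint bypasses give distinct events.

(b) By Menger's theorem in $G-e$, some set $Z\subseteq V\setminus\{u,v\}$ of size $\kappa(e)$ meets all bypasses. Let $R$ be the set reachable from $u$ in $G-Z$, including $u$, and put $x_e=An(v)\setminus R$. No other parent of $v$ lies in $R$, since that would give a bypass avoiding $Z$. A spontaneous event of $x_e$ has a parent in $R$ and is not in $R$, so it lies in $Z$. Part (a) gives equality of the cost.

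(c) Suppose not, and let $w$ be the first event in a topological order whose status differs. Then $w$ is enabled in $G^{(k)}$ but not in $G$. The spontaneous events before $w$ are the same in both graphs, so there are at most $k$. Let $p$ be the last absent $G$-parent of $w$. Part (a) gives $\kappa(p\to w)\le k$. So $p\to w$ lies in $G^{(k)}$, a contradiction. □

**Lemma 3** (The test in the sweep). *In a regular CMPN, let $u\ne v$ be a non-descendant of $v$. Let $T\subseteq An(v)\setminus u$ contain every parent of $v$ that is a strict descendant of $u$. Put $p=\mathcal P(v\in X\mid T\subseteq X,\ u\notin X)$. Then $p\le\epsilon$ if $u\in Pa(v)$, and $p\ge\beta$ otherwise.*

*Proof.* If $u$ is a parent, $p$ is an average of negative rows.

Otherwise let $A=An(v)\cup An[u]$. This set is ancestral, omits $v$, and has at most $2s-1$ elements. Among the subsets of $A$ that contain $T$ and lack $u$, choose $x$ of least cost $j$. Add to $x$ all events of $A$ except $u$ and its descendants. These events form an ancestral set, and the gates are monotone, so the cost does not rise. The new $x$ contains $Pa(v)$. Applying (1) to $A\cup v$ and to $A$ gives

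$$p\ge\frac{\gamma^{|A|+1}\epsilon^j}{2^{|A|}\epsilon^j}\ge\beta.\qquad\square$$

### S2. Conjunctive networks

**Proof of Theorem 5.** Consider four properties of the sample.

- **(E1)** Every event frequency is less than $\beta/2$ from its probability.
- **(E2)** For all $u\neq v$ and $T\subseteq An(v)\setminus u$, if at least $m$ samples contain $T$ and lack $u$, the frequency of $v$ among them is within $\beta/4$ of its conditional probability.
- **(E3)** If $u\neq v$ is neither an ancestor nor a descendant of $v$, at least $m$ samples contain $An(v)$ and lack $u$.
- **(E4)** For each edge $e=(u\to v)$ of $G^{(k)}$, at least $sm$ samples satisfy $X\cap An(v)=x_e$.

By Hoeffding's inequality, each instance of (E1) or (E2) fails with probability at most $2e^{-L}$. For (E2), we first condition on which samples contain $T$ and lack $u$. By (1), the events counted in (E3) and (E4) have probabilities at least $\beta$ and $\beta\epsilon^k$. Both counts thus have mean at least $2sm$, and by Chernoff's bound each instance fails with probability at most $e^{-m/4}\le e^{-L}$. The total failure probability is at most $6n^22^se^{-L}=\eta$. Assume that all four properties hold.

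*The ordering is topological.* For an edge $u\to v$,

$$\mathcal P(u\in X)-\mathcal P(v\in X)\ge\mathcal P\big(X\cap An[v]=An(v)\big)-\mathcal P(v\in X,\ u\notin X)\ge\gamma^s-\epsilon>\beta.$$

So $u$ precedes $v$ by (E1).

*No false edge is reported.* Fix $v$. We show by induction that $T\subseteq An(v)$ and that $T$ contains all parents examined so far. When $u$ is examined, these include the parents that descend from $u$, so Lemma 3 and (E2) apply. A parent $u$ therefore enters $T$ by step 1 or step 2. A non-parent never triggers step 2. By (E3), it triggers step 1 only if it lies in $An(v)$. This completes the induction and shows $\hat G\subseteq G$.

*Every edge of $G^{(k)}$ is reported.* Let $e=(u\to v)$ be such an edge, and follow the samples in (E4) until $u$ is examined. One of them ceases to contain $T$ only when an event $w$ that it lacks is added, and at that step it belongs to $D$. Since $x_e$ contains all other parents, $w$ is a non-parent, so it was added by step 1 with $|D|<m$. There are at most $s-2$ such events $w$. Hence $|D|\ge m$ when $u$ is examined, and step 2 reports $e$.

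*Exactness.* If $e=(u\to v)$ is reported, then $D$ is nonempty. By Lemma 2(a), some sample has $\kappa(e)$ spontaneous events in $An(v)$. By (2), the probability that any sample has more than $k$ spontaneous events in any set $An(v)$ is at most $Mn(s\epsilon)^{k+1}$. □

**Proof of Theorem 1.** Let $k$ be the first index at which the layers differ. Run the sweep with $s=n$, $\eta=1/4$ and $M=\lceil2sm\beta^{-1}\epsilon^{-k}\rceil$. It returns the $k$-th layer of the true graph with probability at least $3/4-O(\epsilon)$. This proves the upper bound.

The lower bound is trivial for $k=0$, so let $k\ge1$. Suppose $c_G(x)\le k-1$. Apply Lemma 2(c) to $G$ and then to $H$, using $G^{(k-1)}=H^{(k-1)}$. It shows that $x$ enables the same events in $G$ and $H$. The two plain networks thus give $x$ the same probability. By (2), their distance is at most $\binom nk\epsilon^k$, and (3) applies.

For $H=G-e$ with $e=(u\to v)$, the layers differ at $\kappa(e)$, so $\delta\le\kappa(e)$. The plain networks agree unless $u$ is the only absent $G$-parent of $v$. This has probability $O(\epsilon^{\kappa(e)})$ by Lemma 2(a) and (2), so $\delta\ge\kappa(e)$. □

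### S3. Disjunctive and exclusive networks

**Proof of Theorem 6.** For $|S|\le3$, define

$$q(S)=\min_{Z\subseteq V\setminus S,\ |Z|\le3s}\mathcal P(S\subseteq X,\ X\cap Z=\emptyset).$$

The choice $Z=An[S]\setminus S$ and (1) give $q(S)\le\epsilon^{c(S)}$. For every $Z$, the set $An[S\cup Z]$ has at most $3s(s+1)$ elements, so (1) also gives $q(S)\ge b\epsilon^{c(S)}$.

Put $t=b^2\epsilon/200$. By Chernoff's bound, the frequency of an event of probability $p$ lies in $[p/2-t,\,2p+t]$, except with probability $2e^{-Mt/4}$. There are $n^{O(s)}$ pairs $(S,Z)$. With the stated sample size, all their frequencies lie in these intervals with probability at least $1-\eta$. The empirical minima then satisfy

$$\begin{aligned}
\hat q(S)&\ge b/4 &&\text{if } c(S)=0,\\
b\epsilon/4\le\hat q(S)&\le3\epsilon<b/4 &&\text{if } c(S)=1,\\
\hat q(S)&\le 3b^2\epsilon/200 &&\text{if } c(S)\ge2.
\end{aligned}$$

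The threshold $b/4$ identifies cost $0$, and hence the roots, which are the singletons of cost $0$. If all events are roots, we are done. Otherwise pick a non-root $v$. The threshold $b\hat q(\{v\})/12$ lies in $[b^2\epsilon/48,\,b\epsilon/4]$, so it separates cost $1$ from higher costs. We thus know $\min(c(S),2)$ for all $|S|\le3$.

Let $r$ be the number of roots in $S$. A pair $S$ has cost $1-r$ if it is adjacent and $2-r$ otherwise. A triple that induces a two-edge path in the skeleton has cost $1-r$ if it is not a collider, and at least $2-r$ if it is. The truncated costs therefore determine the skeleton and the unshielded colliders. By [16], they determine the equivalence class. □

**Proof of Theorem 2.** *Part 1.* Let $\phi(j)$ be the indicator of $j\ge1$ for DMPNs, and of $j=1$ for XMPNs. Then

$$c_G(x)=\#\{\text{non-roots in }x\}-\sum_{v\in x}\phi(|x\cap Pa(v)|).$$

Let $u\to v$ be covered, and put $j=|x\cap Pa(u)|$. The two endpoints contribute $0$, $\phi(j)$ or $\phi(j)+\phi(j+1)$ to the sum when zero, one or two of them are present. Reversing the edge preserves these values. By [6], the sum is the same for $G$ and $H$. The roots also agree, so $c_G=c_H$.

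Every regular distribution on $G$ factorizes over $H$ and satisfies (1), so Lemma 1 applies to it once the noise is small. In particular, the plain network on $G$ with noise $4^{-n}\epsilon$ is $(\gamma,\epsilon)$-regular for both graphs.

*Part 2.* Theorem 6 with $s=n$ gives $M^*(\epsilon)=O(1/\epsilon)$. By a coupling, setting all negative rows to zero moves a regular distribution by at most $n\epsilon$ in total variation. The noiseless models are compact. If they are disjoint, they are a positive distance apart, and for small $\epsilon$ the empirical distribution of $O(1)$ samples decides between the graphs. If they share a distribution, take tables for it on each graph and raise the negative rows to $\epsilon$. The results are within $2n\epsilon$ of each other, and (3) applies.

*Part 3.* In a DMPN, every event of a zero-cost genotype ends a path of present events from a root. So if $v$ has a present parent in such a genotype, its earliest present parent is a $G^\circ$-parent. Taking the genotype $V$ shows that $G$ and $G^\circ$ have the same roots. Generating events in topological order now shows that their noiseless networks with positive rows $1/2$ have the same law. Hence $G^\circ=H^\circ$ implies that the models intersect.

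Conversely, suppose they intersect. The support of a noiseless distribution is its family of zero-cost genotypes, so these families agree. Let $u\to v$ lie in $G^\circ$, and let $x$ be the vertex set of a witnessing path. The genotypes $x\setminus u$, $x$ and $x\cup v$ have cost zero, and $(x\setminus u)\cup v$ does not. The same holds in $H$. Since gates are monotone, $v$ is the spontaneous event in the last genotype, and $u$ is its only $H$-parent in $x$. As $x$ has cost zero, it contains an $H$-path from a root to $u$. Thus $u\to v$ lies in $H^\circ$. Symmetry finishes the proof. □

**Proof of Corollary 1.** Reversing a covered edge whose tail is not a root preserves both the roots and the equivalence class. Conversely, let $H\ne G$ be Markov equivalent to $G$ with the same roots. By [6], some covered edge of $G$ is reversed in $H$. Its tail has a parent in $H$, so it is not a root. □

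### S4. Arbitrary formulas

**Proof of Theorem 3.** Let $k$ denote the stated minimum, and put $\zeta=4^{-n}\epsilon$. Define $\mathcal P_g(x)=\zeta^{c_g(x)}/Z_g$. Since $c_g(\emptyset)=0$, the normalizer $Z_g$ lies in $[1,2^n]$. This distribution factorizes over the complete DAG of a compatible ordering, so it is regular for $g$ by Lemma 1. Define $\mathcal P_h$ in the same way.

If $k=\infty$, the two distributions coincide. Otherwise their distance is at most

$$\sum_x|\zeta^{c_g(x)}-\zeta^{c_h(x)}|\le2^n\zeta^k,$$

and (3) gives the lower bound.

For the upper bound, we may assume $c_g(x)=k<c_h(x)$ for some $x$. Take $M=\lceil2\gamma^{-n}\epsilon^{-k}\rceil$ samples, and answer $g$ exactly when $x$ occurs. By (1), the error is at most $e^{-2}$ under $g$ and at most $M\epsilon^{k+1}=O(\epsilon)$ under $h$.

Finally, suppose the gates read at most $d$ events and the costs differ. Then $c_g-c_h$ is a nonzero multilinear polynomial of degree at most $d+1$ in the event indicators. Let $S$ be the support of an inclusion-minimal monomial in it. The integers $c_g(S)$ and $c_h(S)$ are distinct and at most $d+1$, so $k\le d$. □

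**Proof of Theorem 4.** An exchange preserves the cost of any genotype that contains at most one of $u,v$. If both are present, it preserves the cost because

$$g'_v(z)+g'_u(z\cup v)=g_u(z)+g_v(z\cup u).$$

Conversely, let $c_g=c_h=c$. For any ordering $\pi$ and any set $z$ of $\pi$-predecessors of $v$, put

$$g^\pi_v(z)=1-c(z\cup v)+c(z).$$

Call $\pi$ *good* if all these functions lie in $\mathcal C$. In that case $g^\pi$ is a logic with cost $c$, by telescoping. Orderings $\sigma$ and $\tau$ compatible with $g$ and $h$ are good, with $g^\sigma=g$ and $g^\tau=h$. Shrinking the predecessor set of $v$ only sets variables of $g^\pi_v$ to zero, so it preserves membership in $\mathcal C$.

Starting from $\sigma$, move the last event $w$ of $\tau$ to the end by adjacent swaps. The other events only lose predecessors, and the predecessors of $w$ stay within its $\tau$-predecessors. So every intermediate ordering is good. Repeat with the next-to-last event of $\tau$, moving it to the next-to-last place, and so on. This reaches $\tau$ in at most $\binom n2$ swaps. Substituting the formula for $g^\pi$ into Definition 4 shows that each swap is an exchange. □

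**Proof of Corollary 2.** *Part 1.* Apply Theorem 4 to the class of constants, conjunctions and disjunctions. Since $c(V)=0$, no intermediate gate is the constant $0$.

Consider an exchange of $u$ and $v$. If $g_v$ ignores $u$, no gate changes. If $g_v$ is a conjunction containing $u$, taking $z$ to be all earlier events gives $g'_u(z\cup v)=2$, which is forbidden. So $g_v$ is the disjunction of $u$ and a nonempty set $S$, and

$$g'_u(z\cup v)=g_u(z)+\mathbb 1[z\cap S=\emptyset].$$

This function is Boolean and monotone, and it is nonzero at $z=\emptyset$. It is therefore identically $1$, so $g_u$ is the disjunction of $S$. The exchange thus reverses a covered edge between non-root disjunctive events. Conversely, such a reversal preserves the cost, by the calculation in the proof of Theorem 2.

*Part 2.* We reduce from minimum vertex cover. Given a graph $\Gamma$ with at least one edge, create a root $r$, a child $a_i$ of $r$ for each vertex, and an event $b_{ij}$ with gate $a_i\vee a_j$ for each edge. A final event $v$ requires all the $b_{ij}$ in the logic $h$, and also requires $r$ in the logic $g$.

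The costs differ exactly on genotypes that contain $v$ and all $b_{ij}$ but lack $r$. The smaller cost is then the number of present $a_i$ plus the number of edges they leave uncovered. Its minimum is the vertex cover number of $\Gamma$, since each uncovered edge can be covered by one more vertex. □

### S5. Minimax lower bounds

**Proof of Theorem 7.** Take $N$ disjoint copies of a small graph with one optional edge, and leave any remaining events isolated. Include the optional edges by independent fair coins.

Suppose the two plain versions of a copy agree on all genotypes outside a set of probability at most $\rho\le1/2$. With probability at least $(1-\rho)^M\ge e^{-2\rho M}$, no sample of that copy enters the set, and its coin remains fair given the data. The copies are independent, so any algorithm finds all the coins with probability at most

$$\big(1-\tfrac12e^{-2\rho M}\big)^N.$$

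For this to reach $1/2$ we need $Ne^{-2\rho M}\le2\ln2\le2$, that is, $M\ge(2\rho)^{-1}\ln(N/2)$.

For part 1, use the fan of Section 6.1, with $N=\lfloor n/(k+2)\rfloor$ and $\rho=\epsilon^k/2$.

For part 2, use the edges $r\to a$, $a\to u$, $r\to v$ and $a\to v$, with optional edge $u\to v$ and $N=\lfloor n/4\rfloor$. In either logic, the optional edge has no effect if $u$ is absent or if $r$ and $a$ are both present. In the remaining genotypes, either $u$ occurs without $a$, or $u$ and $a$ occur without $r$. These have probability at most $\tfrac34\epsilon+\tfrac14\epsilon$, so we may take $\rho=\epsilon$. □
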